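\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ns}{\mathscr{N}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{\textbf{CYCLE SLIPS IN OPTIMAL ESTIMATION OF A BROWNIAN PHASE: AN EXACT WIDEBAND LIMIT AND THE VALUE OF DELAY}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study loss of lock, at an arbitrary noise level, for a Brownian phase that modulates a periodic waveform with finitely many harmonics in white noise. Let $D$ be the growth rate of the least mean square error of the unwrapped phase. We construct a causal tracker whose mean time to lose lock (MTLL), defined as the mean time between full cycle slips, is exactly $1/D$. No estimator exceeds $3/D$, whatever its delay. We then compute in closed form, for every $\kappa>0$, the infimum of $D$ over all waveforms whose carrier-to-noise ratio per harmonic is at most $\kappa$. It is approached by a flat comb as the number of harmonics tends to infinity. In this limit the MTLL of the tracker is asymptotic to $8\sqrt{2\pi}\,\kappa^{-3/2}e^{\kappa/8}$ for large $\kappa$, while no first order phase-locked loop exceeds $e^{\sqrt\kappa/2}$.
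\end{abstract}

\section{Introduction}

A synchronizer has to follow a random phase $X_t$ from measurements
\begin{equation}\label{model}
dY=h(X_t)\,dt+dv,
\end{equation}
where $h$ is a periodic waveform and $v$ is a vector of Brownian motions. A filter uses the measurements up to time $t$, and a smoother may use later ones as well. Because $h$ is periodic, the error of either one occasionally moves by a whole period. The mean time between these cycle slips is the mean time to lose lock (MTLL).

For the first order phase-locked loop (PLL) the error is a one-dimensional diffusion, and the MTLL is known exactly at all noise levels \cite{Viterbi}. For loops of higher order there are small noise expansions \cite{Schuss}. Much less is known about the limits that apply to all receivers, since the optimal estimators are infinite-dimensional. Fischler and Schuss \cite{FS} considered the problem of maximizing the MTLL over causal filters. Ezri, Bobrovsky and Schuss \cite{EBS} raised the exit problem for smoothers, whose error obeys no initial value problem, and defined a slip as a passage of the error from one multiple of the period to another. Their formal small noise calculation predicts an exponentially large advantage of the smoother over the PLL. Two questions remain: how long can any receiver hold lock, and how much of that time is owed to delay?

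We address both questions for a Brownian phase, with the slip definition of \cite{EBS} and without a small noise assumption. Measure the phase in cycles, and let $D$ be the rate at which the least mean square error of the unwrapped phase grows. Theorem~\ref{T1} states that for every waveform with finitely many harmonics, including the sinusoid of \cite{EBS}, the best causal and non-causal MTLLs satisfy
\[
1/D\le\tau_c\le\tau_{nc}\le 3/D .
\]
An explicit causal tracker has MTLL exactly $1/D$. Theorem~\ref{T2} evaluates $D$ for a comb of $M$ harmonics, each with normalized carrier-to-noise ratio (CNR) $\kappa$, in the limit $M\to\infty$:
\begin{equation}\label{main}
D_*(\kappa)=\frac{4+(4+\kappa)S}{8S^2},\qquad
S=\int_0^1e^{\kappa u(1-u)/2}\,du=\sqrt{\frac{2\pi}{\kappa}}\;e^{\kappa/8}\,\mathrm{erf}\sqrt{\frac\kappa8}.
\end{equation}
This is also the infimum of $D$ over all waveforms with CNR at most $\kappa$ per harmonic. The total power is not constrained. Formula \eqref{main} is a counterpart, for optimal estimation, of the classical exact formula for the PLL. We know of no earlier closed form for this quantity in a nonlinear phase model.

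The calculation draws on the theory of directed polymers. The identification of the posterior law of a diffusing target with a ``planted'' polymer appears in \cite{KL,GGLD,MN}. The winding of a polymer around a cylinder in an environment of \emph{pure noise} was computed with replicas by Brunet \cite{Brunet}. Gu and Komorowski \cite{GK} expressed its diffusivity rigorously through Brownian bridges, and our use of a harmonic coordinate together with time reversal is in the spirit of their work. In estimation the environment contains the signal. Its law is then reweighted by the partition function, so those results do not apply. Our lattice model is the periodic O'Connell--Yor polymer, whose invariant law and continuum limit are treated in \cite{CGS}; its reversibility is a form of the Burke property of \cite{OY}. We prove the versions we need. The new steps in the calculation are the construction of a stationary regime in the presence of the signal and the evaluation of the resulting expectation.

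\section{The mathematical model}

The phase, in cycles, is $X_t=X_0+w_t$, where $w$ is a standard Brownian motion and $X_0$ is uniform on $[0,1)$. We write $\bar X_t\in[0,1)$ for its fractional part and $\Delta_t=X_t-X_0$ for the accumulated phase. The measurements \eqref{model} consist of $M$ harmonics,
\begin{equation}\label{meas}
dY_k=\sqrt{2\kappa_k}\begin{pmatrix}\cos2\pi kX_t\\ \sin2\pi kX_t\end{pmatrix}dt+dv_k,\qquad Y_k(0)=0,\quad k=1,\dots,M.
\end{equation}
Here $\kappa_k\ge0$, the $v_k$ are standard planar Brownian motions, and $X_0,w,v_1,\dots,v_M$ are independent. The first order model of \cite{EBS} is the case $M=1$, $\kappa_1=2\pi^2/\varepsilon^2$, after a change of the time unit.

An \emph{estimator} on $[0,T]$ is a continuous real process $\hat X$ that is a function of $Y_{[0,T]}$ and, possibly, of an independent randomization. It is \emph{causal} if $\hat X_t$ depends on the measurements only through $Y_{[0,t]}$. Its error is $e=\hat X-X$.

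The number of cycle slips $\Ns_T(e)$ of a continuous path is the largest $n$ for which there are times $t_0<\dots<t_n$ in $[0,T]$ with $e(t_i)\in\mathbb Z$ and $e(t_i)\ne e(t_{i-1})$. It is zero if $e$ visits no integer. Equivalently, let $\sigma_0$ be the first visit to $\mathbb Z$, and let $\sigma_i$ be the first time after $\sigma_{i-1}$ at which $|e-e(\sigma_{i-1})|=1$. Then $\Ns_T(e)$ counts the $i\ge1$ with $\sigma_i\le T$. It is unchanged by time reversal, by a change of sign, and by adding an integer to $e$.

As in \cite{EBS}, the MTLL is defined by the renewal formula. For a family of estimators indexed by $T$ we set
\[
\tau=\limsup_{T\to\infty}\frac{T}{\E\,\Ns_T(e)} .
\]
The suprema of $\tau$ over causal estimators and over all estimators are $\tau_c$ and $\tau_{nc}$.

\section{The MTLL in causal and non-causal estimators}

\paragraph{The conditional law of the phase.}
Fix $T$ and the measured path $Y$, which is H\"older continuous. We use the pathwise form of the filtering equation \cite{Davis},
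\[
\partial_tz=\tfrac12e^{-h\cdot Y_t}\,\partial_x^2\big(e^{h\cdot Y_t}z\big),\qquad z(0,x)=1,
\]
on the circle. This is a linear uniformly parabolic equation. Its solution is positive, and has $x$-derivatives of all orders that are continuous in $(t,x)$. The function
\[
u(t,x)=h'(x)\cdot Y_t+\partial_x\log z(t,x)
\]
is the logarithmic derivative of the filtering density. It is periodic in $x$ and depends only on $Y_{[0,t]}$.

Let $\xi_r=\bar X_T+X_{T-r}-X_T$. This is the phase read backward, up to an integer shift. Under the prior it is a Brownian motion with a uniform starting point. Since $|h|$ is constant, conditioning on $Y$ weights the prior by $\exp\int_0^Th(X)\cdot dY$. After integration by parts the weight is $\exp(h(\xi_0)\cdot Y_T+A_T)$, where $A_r=\int_0^rY_{T-r'}\cdot dh(\xi_{r'})$. By It\^o's formula, $e^{A_r}z(T-r,\xi_r)/z(T,\xi_0)$ is the stochastic exponential of $\int u(T-r,\xi_r)\,d\xi_r$. Girsanov's theorem therefore shows that, given $Y$,
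\begin{equation}\label{back}
d\xi_r=u(T-r,\xi_r)\,dr+d\tilde w_r
\end{equation}
with a standard Brownian motion $\tilde w$.

Let $G(x,y)$ be the transition density of \eqref{back} from $\xi_0=y$ to $\xi_T=x$. It is positive and continuous, has Gaussian tails, and satisfies $G(x+1,y+1)=G(x,y)$. By the Karlin--McGregor formula \cite{KM},
\begin{equation}\label{TP}
G(x,y)G(x',y')-G(x,y')G(x',y)\ge0\qquad(x<x',\ y<y'),
\end{equation}
because the left side is the transition density of two independent copies that do not meet. The mean of $\Delta_T$ given $Y$, $\bar X_0=x$ and $\bar X_T=y$ is
\[
g(x,y)=\frac{\sum_n(y+n-x)\,G(x,y+n)}{\sum_nG(x,y+n)},
\]
which is periodic in each variable. Inequality \eqref{TP} is a monotone likelihood ratio property. It implies that $x+g(x,y)$ is nondecreasing in $x$. Since $G(x,y+n)=G(x-n,y)$, it also implies that $y-g(x,y)$ is nondecreasing in $y$. Together with periodicity this gives
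\begin{equation}\label{osc}
\text{the oscillation of $g$ in each variable is at most }1 .
\end{equation}

\paragraph{The unwrapping error.}
Define
\[
V(t)=\E\,\Var(\Delta_t\mid Y_{[0,t]}),\qquad U(t)=\E\,\Var(\Delta_t\mid Y_{[0,t]},\bar X_0,\bar X_t).
\]
Their difference is the mean conditional variance of $g$, whose range has length at most $2$. Hence
\begin{equation}\label{UV}
0\le V(t)-U(t)\le1 .
\end{equation}

Split $[0,t+s]$ at $t$. Given $Y$ and $\bar X_0,\bar X_t,\bar X_{t+s}$, the two phase increments are independent, and each has the conditional law determined by its own block. Thus $U(t+s)\ge U(t)+U(s)$.

Now estimate each increment by its conditional mean given the measurement increments of its own block. The model is invariant under shifting the phase by $\theta$ modulo one and rotating the $k$th channel by $2\pi k\theta$, so these conditional means are rotation invariant. The error in the second block is therefore a function of the increments of $w$ after $t$, and of the noise after $t$ rotated back by $X_t$. It has mean zero and is independent of the first block. Thus $V(t+s)\le V(t)+V(s)$.

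Since $V(t)\le t$, subadditivity shows that
\[
D=\lim_{t\to\infty}V(t)/t=\inf_{t>0}V(t)/t
\]
exists. Letting $n\to\infty$ in $U(t)\le U(nt)/n\le V(nt)/n$, we obtain
\begin{equation}\label{UDV}
U(t)\le Dt\le V(t)\le U(t)+1 .
\end{equation}
Positivity of $G$ gives $U(t)>0$, so $D>0$. By the Markov property, $\E\,\Var(\Delta_t\mid Y_{[0,T]})$ lies between $U(t)$ and $V(t)$ for every $T\ge t$.

\paragraph{A causal tracker.}
The slips of a continuous square integrable martingale $\zeta$ are easy to count. Its increments between the times $0,\sigma_0\wedge T,\sigma_1\wedge T,\dots$ are orthogonal. Each slip contributes a squared increment equal to one. There are at most two other nonzero increments, each of size at most one. Therefore
\begin{equation}\label{count}
0\le\E(\zeta_T-\zeta_0)^2-\E\,\Ns_T(\zeta)\le2 .
\end{equation}

To use this, let $H(t,x)$ solve
\begin{equation}\label{H}
\partial_tH=\tfrac12\partial_x^2H+u\,\partial_xH,\qquad H(0,x)=x,\qquad H(t,x+1)=H(t,x)+1 .
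\end{equation}
The derivative $\partial_xH$ solves a linear parabolic equation on the circle with initial value $1$, so it is positive. We define the tracker $\hat X_t$ as the unique root of
\begin{equation}\label{tracker}
H(t,\hat X_t)=0 .
\end{equation}
It is continuous and causal. For an integer $n$, we have $X_t-\hat X_t=n$ if and only if $H(t,X_t)=n$. Its error therefore has the same number of slips as $\zeta_r=H(T-r,\xi_r)$.

By \eqref{back} and \eqref{H}, $\zeta$ is a square integrable martingale given $Y$, and $\zeta_T=\xi_T$. Consequently
\[
\E(\zeta_T-\zeta_0)^2=\E\,\Var(\Delta_T\mid Y_{[0,T]},\bar X_T)\in[U(T),V(T)] .
\]
Equations \eqref{UDV} and \eqref{count} now give $|\E\,\Ns_T(e)-DT|\le3$.

\paragraph{The sampling smoother.}
Let $X'$ be a trajectory drawn from the conditional law of $X$ given $Y_{[0,T]}$, with independent randomization. Let $\xi'$ be its reversal. Given $Y$, the paths $\xi$ and $\xi'$ are independent solutions of \eqref{back}. Their difference equals an integer $n$ exactly when the martingale $H(T-r,\xi'_r)-H(T-r,\xi_r)$ equals $n$. The increment of this martingale has twice the mean square of the increment of $\zeta$, so
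\begin{equation}\label{sample}
|\E\,\Ns_T(X'-X)-2DT|\le4 .
\end{equation}

\paragraph{A bound for every estimator.}
We show that the slips of $X'-X$ force slips of any estimator. Condition on $Y$ and on the estimator's randomization, so that $\hat X$ is a fixed path. Let $\sigma_0<\dots<\sigma_n\le T$ be the times defined in Section~2 for the path $\xi'-\xi$, and let $s_1,\dots,s_n=\pm1$ be the directions of its slips.

At time $\sigma_{i-1}$ the two paths agree modulo one, and the drift in \eqref{back} is periodic. By the strong Markov property, exchanging their increments after that time preserves their joint law. The exchange reverses $s_i,\dots,s_n$. It leaves unchanged the path $\xi+\xi'$, the times $\sigma_j$, and the value of $\xi'-\xi$ at $\sigma_0$. Given these invariants, the signs are therefore independent and fair. The reversed error $\hat X_{T-r}-\xi_r$ takes at $r=\sigma_i$ the value
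\[
e_i=c_i+\chi_1+\dots+\chi_i,\qquad \chi_i=(1+s_i)/2\in\{0,1\},
\]
where the $c_i$ are constants under the conditioning.

Put $\ell_0=\lfloor e_0\rfloor$, and let $\ell_i$ be the element of $\{\lfloor e_i\rfloor,\lceil e_i\rceil\}$ nearest to $\ell_{i-1}$. If $\ell_i>\ell_{i-1}$, then $e_{i-1}<\ell_i\le e_i$, so the error visits $\ell_i$ during $(\sigma_{i-1},\sigma_i]$. The same conclusion holds if $\ell_i<\ell_{i-1}$. Hence $\Ns_T(e)$ is at least the number of changes of $\ell$, minus one.

Let $p_i=\Pr\{\ell_i\ne\ell_{i-1}\}$ and $d_i=e_i-\ell_i\in c_i+\mathbb Z$. There is no change at step $i+1$ exactly when $|d_i+c_{i+1}-c_i+\chi_{i+1}|<1$. This holds for both values of $\chi_{i+1}$ only if $d_i=d_i^*$, where $d_i^*$ is the point of $c_i+\mathbb Z$ with $d_i^*+c_{i+1}-c_i\in[-1,0)$. Therefore $p_{i+1}\ge\frac12\Pr\{d_i\ne d_i^*\}$. On the other hand,
\[
\Pr\{d_i=d_i^*\}\le p_i+\Pr\{d_{i-1}+c_i-c_{i-1}+\chi_i=d_i^*\}\le p_i+\tfrac12 .
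\]
Thus $p_i+2p_{i+1}\ge\frac12$ for $1\le i<n$, and $\sum_ip_i\ge(n-1)/6$. Averaging and using \eqref{sample}, we find $\E\,\Ns_T(e)\ge(2DT-5)/6-1$. We have proved the following.

\begin{theorem}\label{T1}
In the model of Section~2, for any finite $M$ and any $\kappa_1,\dots,\kappa_M\ge0$, there is a constant $D\in(0,1]$ with the following properties.
\begin{enumerate}
\item[(a)] For all $0<t\le T$, the least mean square error of $\Delta_t$ given $Y_{[0,T]}$ differs from $Dt$ by at most $1$.
\item[(b)] The causal tracker \eqref{tracker} satisfies $|\E\,\Ns_T(e)-DT|\le3$. Its MTLL is $1/D$.
\item[(c)] The sampling smoother has MTLL $1/(2D)$.
\item[(d)] Every estimator satisfies $\E\,\Ns_T(e)\ge DT/3-2$.
\end{enumerate}
In particular, $1/D\le\tau_c\le\tau_{nc}\le3/D$.
\end{theorem}

\section{The MTLL with a wideband waveform}

Suppose that $\kappa_k\le\kappa$ for all $k$. Write $D_M$ and $V_M$ for the quantities of the flat comb, $\kappa_1=\dots=\kappa_M=\kappa$. A weaker channel can be simulated from a stronger one by attenuating it and adding independent noise. Hence $D\ge D_M\ge D_{M+1}$, and the infimum of $D$ over all such waveforms is $\lim_MD_M$. We compute this limit by solving a lattice model with the same wideband limit.

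\paragraph{A lattice model.}
Let $N\ge3$, $\lambda=N^2$ and $\beta^2=\kappa N$. Let $J_t$ be a Poisson process of rate $\lambda$, started uniformly on $\{0,\dots,N-1\}$. The phase is $J_t/N$, and the measurements are
\[
dY_j=\beta\,1\{J_t\equiv j\}\,dt+dv_j,\qquad j\in\mathbb Z/N\mathbb Z .
\]
Let $Q$ be the reference law under which $Y$ is a standard Brownian motion independent of $J$. The likelihood ratio on $[0,T]$ is $\Lambda=\exp(\beta\int_0^TdY_{J_t}-\beta^2T/2)$. The unnormalized Wonham filter \cite{Wonham} solves
\begin{equation}\label{wonham}
db_j=\lambda(b_{j-1}-b_j)\,dt+\beta b_j\,dY_j .
\end{equation}
Write $b(t)=\Phi_{s,t}b(s)$. The entry $\Phi_{s,t}(j,i)$ is the total likelihood-weighted probability of the paths from $i$ to $j$. Products and quotients of vectors are taken componentwise, and $\av b=N^{-1}\sum_jb_j$.

For a positive solution put $r_j=b_{j-1}/b_j$ and $\eta=\log b$. Then
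\begin{equation}\label{eta}
d\eta_j=f_j\,dt+\beta\,dY_j,\qquad f_j=\lambda r_j-\lambda-\beta^2/2 .
\end{equation}
Following $\eta_{J_t}(t)$ along a path gives
\[
\frac{b_{J_0}(0)\,\Lambda}{b_{J_T}(T)}=\exp\Big\{-\lambda\int_0^T(r_{J_t}(t)-1)\,dt\Big\}\prod_{\text{jump times }t}r_{J_t}(t).
\]
The right side is the density that changes the rate of the backward Poisson process from $\lambda$ to $\lambda r_j(t)$. So if the prior of $J$ is weighted by $b_{J_0}(0)\Lambda\,a_{J_T}(T)$, with $a(T)$ any positive vector, then
\begin{equation}\label{chain}
\text{$J$, read backward, steps from $j$ to $j-1$ at rate }\lambda r_j(t).
\end{equation}
Its law modulo $N$ at time $t$ is $a_j(t)b_j(t)/(N\av{ab})$, where $a(t)=\Phi_{t,T}^{\mathsf T}a(T)$. The normalizer $\av{ab}$ does not depend on $t$.

The choice $b(0)=a(T)=1$ gives the posterior law. The chain \eqref{chain} moves by single steps, so \eqref{TP} holds for it as well. The proofs of \eqref{osc} and \eqref{UV} therefore apply to the lattice quantities $g^N,U^N,V^N$.

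\paragraph{Time reversal of the filter.}
The \emph{mirror equation} is \eqref{wonham} with $b_{j+1}$ in place of $b_{j-1}$. Transposition reverses both the paths and the order of time. So under $Q$ the fundamental matrix of either equation has the law of the transposed fundamental matrix of the other.

If $e^{-\eta}$ solves the mirror equation, then $\eta$ has drift $f_j^*=-f_{j+1}$. With $\gamma=\lambda/\beta^2=N/\kappa$ and $m(\eta)=\exp(-\gamma\sum_jr_j)$, direct differentiation gives
\begin{equation}\label{ident}
f+f^*=\beta^2\nabla\log m,\qquad|f|=|f^*|,\qquad\mathrm{div}f=\mathrm{div}f^*=-\lambda\sum_jr_j .
\end{equation}
Neither diffusion explodes, since both come from linear equations that preserve positivity. Start \eqref{eta} from the measure $m(\eta)\,d\eta$. By Girsanov's theorem, written with the Stratonovich integral, its path on $[0,t]$ has density
\[
m(\eta(0))\exp\Big\{\beta^{-2}\int_0^tf\circ d\eta-\frac12\int_0^t\big(\mathrm{div}f+\beta^{-2}|f|^2\big)\,ds\Big\}
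\]
relative to Brownian motion of variance $\beta^2$ started from Lebesgue measure. The latter measure is invariant under time reversal. By \eqref{ident}, reversal turns the density into the same expression with $f^*$ in place of $f$.

Both $m$ and the two dynamics are invariant under multiplying $b$ by a positive constant. Dividing out this direction, $m$ defines a probability law $\mu$ on rays, that is, on positive vectors up to scale. We conclude that, under $Q$, if $b(0)$ has law $\mu$ and is independent of $Y$, then:
\begin{itemize}
\item the ray of $b(t)$ has law $\mu$;
\item the process $1/b(t-\sigma)$, $0\le\sigma\le t$, solves the mirror equation, driven by a Brownian motion that is a function of $b_{[0,t]}$ and is independent of the ray of $b(t)$.
\end{itemize}
Let $\Psi_t$ be the fundamental matrix of this mirror equation, so that $1/b(0)=\Psi_t(1/b(t))$. The matrix $\E_Q\Psi_t$ is doubly stochastic. Hence, for every $F\ge0$ that is homogeneous of degree one,
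\begin{equation}\label{tilt}
\E_Q\big[\av{1/b(0)}\,F(\Phi_{0,t}b(0))\big]=\E_\mu\big[\av{1/b}\,F(b)\big].
\end{equation}
By the reflection $j\mapsto-j$, the same identity holds for the mirror equation and the reflected law $\hat\mu$. Note that $\hat\mu$ is also the law of $1/b$ under $\mu$. By cyclic symmetry, the constant
\[
S_N=\E\big[\av b\av{1/b}\big]=\E\big[b_j\av{1/b}\big]
\]
is the same for every $j$ and for both laws.

\paragraph{A stationary regime.}
We now supply side information at the two ends of $[0,T]$, chosen so that the error accumulates at a constant rate. Under $Q$, take $a(T)$ with law $\hat\mu$ and $b(0),c(0)$ with law $\mu$, independent of each other and of $(J,Y)$. Define a law $\tilde P$ by
\[
\frac{d\tilde P}{dQ}=\frac{b_{J_0}(0)\av{c(0)/b(0)}\av{1/c(0)}}{S_N^2}\cdot\Lambda\cdot\frac{a_{J_T}(T)\av{1/a(T)}}{S_N}.
\]
Given $(J,Y)$, the first and last factors are independent and have mean one. So $(J,Y)$ keeps its true law. Given $\mathscr G=\sigma(Y,a(T),b(0),c(0))$, the path $J$ is the chain \eqref{chain}. On $\mathscr G$ the density of $\tilde P$ is
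\begin{equation}\label{weight}
S_N^{-3}\,\av{1/a(T)}\,\av{ab}\,\av{c(0)/b(0)}\,\av{1/c(0)} .
\end{equation}

The analogue of \eqref{H} is $\dot H_j=\lambda r_j(H_{j-1}-H_j)$, $j\in\mathbb Z$, with $H_{j+N}=H_j+1$. The differences $s_j=H_{j+1}-H_j$ solve
\begin{equation}\label{s}
\dot s_j=\lambda(r_js_{j-1}-r_{j+1}s_j),
\end{equation}
which preserves probability vectors. We take $H_0(0)=0$ and $s(0)$ proportional to $c(0)/b(0)$.

To solve \eqref{s}, let $\rho(\sigma)$ be the ratio of any solution of the mirror equation to the solution $1/b(t-\sigma)$, with the same noise. It\^o's formula gives $d\rho_j/d\sigma=\lambda r_{j+1}(t-\sigma)(\rho_{j+1}-\rho_j)$. With \eqref{s}, this shows that $\sum_js_j(t-\sigma)\rho_j(\sigma)$ is constant. Comparing $\sigma=0$ and $\sigma=t$ yields $s(t)b(t)=\Psi_t^{\mathsf T}(s(0)b(0))$. Thus
\begin{equation}\label{sc}
s(t)=\frac{c(t)/b(t)}{N\av{c/b}},\qquad c(t)=\Psi_t^{\mathsf T}c(0),
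\end{equation}
and $\av{c/b}$ does not depend on $t$.

Given $\mathscr G$ and $J_T$ modulo $N$, the process $H_{J_T}(T)-H_{J_t}(t)$ is a martingale in reversed time. Let $\Gamma$ be its value at $t=0$. A step from $j+1$ to $j$ changes it by $s_j$, so
\[
\tilde\E\,\Gamma^2=\int_0^T\tilde\E\sum_j\frac{\lambda\,a_{j+1}(t)\,b_j(t)}{N\av{ab}}\,s_j(t)^2\,dt .
\]
By \eqref{weight}, \eqref{sc} and $\lambda=N^2$, the integrand equals
\[
\frac1{NS_N^3}\sum_j\E_Q\Big[\av{1/a(T)}\,a_{j+1}(t)\;\cdot\;\av{1/c(0)}\,\frac{c_j(t)^2/b_j(t)}{\av{c(t)/b(t)}}\Big].
\]
The first factor depends only on $a(T)$ and the increments of $Y$ after $t$. It is independent of the second factor, and its mean is $S_N$ by the mirror form of \eqref{tilt}.

In the second factor, $c(0)$, $\Psi_t$ and the ray of $b(t)$ are independent, and $\Psi_t^{\mathsf T}$ has the law of $\Phi_{0,t}$. The fraction is homogeneous of degree one in $c(t)$ and of degree zero in $b(t)$. So \eqref{tilt} applies again, this time to $c$. Using cyclic symmetry, we obtain
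\begin{equation}\label{DN}
\tilde\E\,\Gamma^2=D^NT,\qquad D^N=\frac1{S_N^2}\,\E\,\frac{\av{1/c}}{\av{c/b}},
\end{equation}
where $b$ and $c$ are independent with law $\mu$, normalized by $b_0=c_0=1$.

It remains to remove the side information. We have $\Gamma=(J_T-J_0)/N+\varphi_T(J_T)-\varphi_0(J_0)$, where $\varphi_t(j)=H_j(t)-j/N$ is periodic with oscillation at most one. Given $Y$ and both endpoints modulo $N$, the side information is independent of the path. So the variance of $\Gamma$, given $\mathscr G$ and these endpoints, has mean $U^N(T)$. The corresponding conditional mean is $g^N+\varphi_T-\varphi_0$. It is centered given $\mathscr G$ and $J_T$ modulo $N$, and its oscillation in $J_0$ is at most $2$. Its mean square is therefore at most one, and $U^N(T)\le D^NT\le U^N(T)+1$. With \eqref{UV} this gives
\begin{equation}\label{VN}
|V^N(T)-D^NT|\le1\qquad\text{for all }N\ge3\text{ and }T>0 .
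\end{equation}

\paragraph{The lattice model and the comb have the same limit.}
We show that for fixed $T$,
\begin{equation}\label{same}
V_M(T)-V^N(T)\to0\qquad(M,N\to\infty).
\end{equation}
The method is the comparison of Wiener chaos expansions, as in \cite{AKQ,CGS}.

Add to the comb the uninformative channel $dY_0=\sqrt\kappa\,dt+dv_0$. Under the reference law, build both sets of measurements from one white noise $\Xi$ on $[0,T]\times\mathbb R/\mathbb Z$. For the comb, integrate $\Xi$ against $1$, $\sqrt2\cos2\pi kx$ and $\sqrt2\sin2\pi kx$. For the lattice, integrate it against $\sqrt N$ times the indicator of the moving cell $[j/N,(j+1)/N)-Nt$. In the lattice model we use the centered increment $\Delta=(J_T-J_0)/N-NT$. Then $\E\Delta^2=T$ in both models, and $\E\cosh\Delta$ is bounded uniformly in $N$.

For a function $\phi$, let $Z(\phi)$ be the prior average of $\phi(\Delta)$ times the likelihood ratio, with the measurements held fixed. Take first $\phi(x)=e^{\theta x}$ with $|\theta|\le1$. Expand the likelihood ratio in iterated It\^o integrals of $\Xi$ over $t_1<\dots<t_n$, and consider the kernels
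\[
F_n=\kappa^{n/2}e^{(t_1+T-t_n)\psi(\theta)}\prod_{l=2}^n\ \sum_ke^{(t_l-t_{l-1})\psi(\theta-2\pi\ii k)}\,e^{2\pi\ii k(x'_l-x'_{l-1})},
\]
with $F_0=e^{T\psi(\theta)}$. For the comb, take $\psi(z)=z^2/2$, $k\in\mathbb Z$ and $x'_l=x_l$. The $n$th kernel of $Z_M(\phi)$ is the projection of this $F_n$ on frequencies at most $M$ in each $x_l$. For the lattice, the $n$th kernel of $Z^N(\phi)$ is $F_n$ with
\[
\psi(z)=N^2(e^{z/N}-1-z/N),\qquad -N/2<k\le N/2,
\]
and with $x'_l$ the left end of the cell that contains $x_l$ at time $t_l$.

In both cases $\mathrm{Re}\,\psi(\theta-2\pi\ii k)\le1-2k^2$. So for fixed distinct times the lattice kernel converges boundedly to the Brownian $F_n$. Each sum over $k$ is nonnegative, is at most $C(t_l-t_{l-1})^{-1/2}$, and has integral at most $C$ in $x_l$. Consequently
\[
\int F_n^2\,dx\le C^n\prod_{l=2}^n(t_l-t_{l-1})^{-1/2},
\]
where the constants depend only on $T$ and $\kappa$. The time integral of this bound is at most $C_1^n/\Gamma(\frac{n+3}2)$, which is summable in $n$. By dominated convergence, $Z_M(\phi)$ and $Z^N(\phi)$ have the same limit in $L^2(Q)$.

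Since $|x-\theta^{-1}\sinh\theta x|\le\theta^2\cosh x$ and $\E_Q|Z(\phi)|\le\E|\phi(\Delta)|$, it follows that $Z_M(\phi)-Z^N(\phi)\to0$ in $L^1(Q)$ for $\phi=x$ as well as for $\phi=1$. Now $V(T)=T-\E\hat\Delta^2$, where $\hat\Delta=Z(x)/Z(1)$. Replacing $\hat\Delta^2$ by $\min(\hat\Delta^2,R)$ changes its mean by at most $\E\Delta^4/R$, and
\[
\E\min(\hat\Delta^2,R)=\E_Q\min\{Z(x)^2/Z(1),\,RZ(1)\}.
\]
The last integrand is a Lipschitz function of $(Z(1),Z(x))$. Letting $M,N\to\infty$ and then $R\to\infty$ proves \eqref{same}.

\paragraph{The limit of $D^N$.}
Under $\mu$, the variables $\omega_j=\log r_j$ have the law of independent variables with density proportional to $\exp(\gamma\omega-\gamma e^\omega)$, conditioned on $\sum_j\omega_j=0$. Before conditioning, $\E e^{p\omega}=\Gamma(\gamma+p)/(\gamma^p\Gamma(\gamma))$. Their mean is asymptotic to $-\kappa/(2N)$, their variance to $\kappa/N$, and their fourth moment is $O(N^{-2})$. So the unconditioned walk converges to a Brownian motion with variance $\kappa$ and constant drift. Also $\E e^{p\omega}=1+O(1/N)$ for fixed real $p$. By Doob's inequality, each exponential moment of the maximal modulus of the walk is bounded for large $N$.

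Let $q_n$ be the density of a sum of $n$ steps. These densities are log-concave, and log-concave densities that converge weakly to a continuous density converge uniformly \cite[Proposition 2]{CS}. Conditioning multiplies the law of the first $n$ steps by $q_{N-n}(-\omega_1-\dots-\omega_n)/q_N(0)$. If $n/N\to\alpha<1$, this factor is bounded and converges uniformly to the corresponding Brownian factor. The remaining steps are controlled in the same way, by cyclic symmetry.

It follows that $\log b_{\lfloor Nu\rfloor}$, $0\le u\le1$, converges in law, in the uniform norm, to a Brownian bridge with variance $\kappa u(1-u)$. The exponential moments of its maximal modulus stay bounded, so expectations converge in \eqref{DN}. With independent such bridges $B$ and $C$,
\begin{equation}\label{limit}
S_N\to\E\int_0^1e^{-B}\,du=S,\qquad D^N\to\frac1{S^2}\,\E\,\frac{\int_0^1e^{-C}\,du}{\int_0^1e^{C-B}\,du}.
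\end{equation}

\paragraph{Evaluation of the expectation.}
Let $W$ be a standard Brownian bridge on $[0,L]$, and let $A=\int_0^Le^{2W}$. We claim that for $s,t>0$ with $s+t=L$,
\begin{equation}\label{bridge}
\E\,\frac{e^{-W_s}}{A}=\frac1L\Big(1+\frac{st}L\Big)e^{st/2L}.
\end{equation}
The heat kernel of $\frac12\partial_x^2-\frac12e^{2x}$ on the line is \cite[Section 4]{MY}
\begin{equation}\label{KLeb}
p_t(x,y)=\frac2{\pi^2}\int_0^\infty e^{-k^2t/2}K_{\ii k}(e^x)K_{\ii k}(e^y)\,k\sinh\pi k\,dk,
\end{equation}
where $K_\nu$ is the modified Bessel function. Since $\int e^{2x}\exp(-e^{2x}A/2)\,dx=1/A$, the Feynman--Kac formula gives
\[
I:=\iint e^{3x}p_s(x,y)\,e^{-y}\,p_t(y,x)\,dy\,dx=\frac1{\sqrt{2\pi L}}\,\E\,\frac{e^{-W_s}}A .
\]
Insert \eqref{KLeb} for $p_t$. The bound $|K_{\ii k}(z)|\le K_0(z)\le1/z$ and the integrability of $K_0$ justify changing the order of integration.

For the $y$-integral, use $K_\nu(z)/z=(K_{\nu+1}(z)-K_{\nu-1}(z))/2\nu$ with $\nu=\ii k$, and
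\[
\int p_s(x,y)K_{\nu\pm1}(e^y)\,dy=e^{(1\pm\nu)^2s/2}K_{\nu\pm1}(e^x).
\]
This follows from Bessel's equation and It\^o's formula. The local martingale involved is a martingale because $|K_{\nu\pm1}(z)|\le K_1(z)\le1/z$. For the $x$-integral, the relation $K_{\nu\pm1}=-K_\nu'\pm\nu K_\nu/z$ gives
\[
\int_0^\infty z^2K_\nu K_{\nu\pm1}\,dz=(1\pm\nu)\int_0^\infty zK_\nu^2\,dz=(1\pm\ii k)\,\frac{\pi k}{2\sinh\pi k}.
\]
The factors $\sinh\pi k$ cancel, and a Gaussian integral remains:
\[
I=\frac{e^{s/2}}{2\pi}\int_{-\infty}^\infty(k^2-\ii k)\,e^{\ii ks-k^2L/2}\,dk
=\frac{e^{s/2-s^2/2L}}{\sqrt{2\pi L}}\Big(\frac1L-\frac{s^2}{L^2}+\frac sL\Big).
\]
This is \eqref{bridge}.

In \eqref{limit}, $C$ is the sum of $(C-B)/2$ and $(C+B)/2$. These are independent bridges with variance $Lu(1-u)$, where $L=\kappa/2$. Averaging $e^{-(C+B)(u)/2}$ gives $e^{Lu(1-u)/2}$. To $(C-B)/2$ we apply \eqref{bridge}, after Brownian scaling, with $s=Lu$. The result is
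\[
\lim_ND^N=\frac1{S^2}\int_0^1\Big(1+\frac\kappa2u(1-u)\Big)e^{\kappa u(1-u)/2}\,du .
\]
Substituting $u=\frac12+y$ and integrating by parts shows that the integral equals $(1+S)/2+\kappa S/8$. So $\lim_ND^N=D_*(\kappa)$.

Finally, \eqref{UDV}, \eqref{VN} and \eqref{same} give $|\lim_MD_M-D_*|\le2/T$ for every $T$. Combining this with Theorem~\ref{T1}, we have the following.

\begin{theorem}\label{T2}
For every $\kappa>0$, the constants $D_M$ of the flat comb decrease to $D_*(\kappa)$, given by \eqref{main}, as $M\to\infty$. This is the infimum of $D$ over all models \eqref{meas} with $\kappa_k\le\kappa$ for all $k$. Put
\[
\tau_*(\kappa)=\frac1{D_*(\kappa)}=\frac{8S^2}{4+(4+\kappa)S}.
\]
On the flat comb, the MTLL of the causal tracker \eqref{tracker} increases to $\tau_*$, and that of the sampling smoother increases to $\tau_*/2$. In any model with all $\kappa_k\le\kappa$, every estimator has MTLL at most $3\tau_*$, and every estimate of $\Delta_t$ has mean square error at least $D_*t-1$.
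\end{theorem}

By martingale convergence in $M$, part (a) of Theorem~\ref{T1} also holds when all the harmonics are observed at once, with $D=D_*$. Expanding \eqref{main} gives
\[
\tau_*=1+\frac{\kappa^2}{360}+O(\kappa^3)\quad(\kappa\to0),\qquad
\tau_*\sim8\sqrt{2\pi}\,\kappa^{-3/2}e^{\kappa/8}\quad(\kappa\to\infty).
\]

\paragraph{Comparison with the PLL.}
A first order loop with an arbitrary correlating phase detector is the It\^o equation
\[
d\hat X=\sum_{k\le M}g_k\cdot R(-2\pi k\hat X)\,dY_k,
\]
where $R(\theta)$ is rotation by $\theta$ and the $g_k\in\mathbb R^2$ are constant gains. Its error solves $de=-P'(e)\,dt+\sqrt\alpha\,d\tilde w$, where $\alpha=1+\sum|g_k|^2$. The potential $P$ is periodic and satisfies $\int_0^1P'^2=\sum\kappa_k|g_k|^2\le\kappa(\alpha-1)$. Its oscillation is therefore at most $\frac12\int_0^1|P'|\le\frac12\sqrt{\kappa(\alpha-1)}$.

The slips of the loop form a renewal process. The classical formula for the mean exit time from $(-1,1)$ gives
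\[
\tau_{\rm loop}=\frac1\alpha\int_0^1e^{2P/\alpha}\,dx\int_0^1e^{-2P/\alpha}\,dx\le\exp\frac{\sqrt{\kappa(\alpha-1)}}\alpha\le e^{\sqrt\kappa/2}
\]
for every $M$ and all gains. At $\kappa=200$, for example, $\tau_{\rm loop}<1.2\times10^3$, whereas $\tau_*\approx5.0\times10^8$. To reach $\tau_*(\kappa)$ a loop needs a CNR per harmonic of at least $4\log^2\tau_*(\kappa)$. The gap is at least $9$~dB in this example, and at least $10\log_{10}(\kappa/16)-o(1)$~dB as $\kappa\to\infty$.

\section{Discussion and conclusions}

A comparison of a smoother with a PLL mixes two effects: the use of future measurements, and the use of the whole posterior law. For a Brownian phase the results above separate them. Delay is worth at most a factor of three in the MTLL, and nothing in the growth rate of the unwrapping error. In particular, any exponential advantage of a smoother over the PLL in the first order model of \cite{EBS} is also available to a causal tracker. This conclusion does not use the exponent proposed there. The posterior law, on the other hand, is worth an unbounded number of decibels over first order loops when the waveform is wideband.

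The tracker \eqref{tracker} is designed to count cycles. Its root mean square error is $\sqrt{Dt}+O(1)$, because $X_t-\hat X_t$ and $H(t,X_t)$ have the same integer part. We do not claim that its error modulo one is small, and the slip count does not require this. The sampling smoother is good in both senses: its MTLL is within a factor of six of the best possible, and its mean square error for $e^{2\pi\ii X_t}$ is twice the minimum.

The optimal growth rate of the error and the MTLLs of these two estimators are determined exactly, but $\tau_c$ and $\tau_{nc}$ are located only within $[1/D,3/D]$. The closed form belongs to the wideband limit, and for finitely many harmonics it is a lower bound on $D$. The proofs also rely on the fact that two scalar Markov paths cannot cross without meeting, so they do not cover phase models of second or higher order.

\end{document}
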